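# PRECISION LIMITS OF BLACK-BOX BILEVEL OPTIMIZATION: LINEAR, BILINEAR AND SUPERPOLYNOMIAL QUERY REGIMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zeroth-order methods for bilevel optimization remove their bias by shrinking the smoothing radii, which is free only when function values are exact. We determine how small the bias can be made when the upper- and lower-level values carry adversarial errors of size $\delta_f$ and $\delta_g$. The upper level has $d_1$ variables, a smooth Lipschitz loss and a convex regularizer. The lower level has $d_2$ variables and is smooth and strongly convex with a Lipschitz Hessian. All regularity and variance constants are fixed. With $[t]=\min\{1,t\}$, put

$$a_i=(\delta_f\sqrt{d_i})^{1/2}+(\delta_g\sqrt{d_i})^{1/3},\qquad b=(\delta_g\sqrt{d_1d_2})^{1/3},\qquad E=[a_1]+[b][a_2].$$

We show that $\tilde O(d_1d_2\varepsilon^{-4})$ queries, with unrestricted computation, make the Bregman gradient mapping $O(\varepsilon+E)$. No randomized algorithm with $N\ge3$ queries can guarantee better than a constant times $E/\log N$. A budget linear in $d_1+d_2$ reaches the weaker level $[a_1]+[a_2]$. When $d_1\le d_2$ and errors may depend on past queries, beating that level by more than a logarithmic factor takes $(d_1d_2)^{1-o(1)}$ queries. Thus the linear dimension dependence known for exact values fails at limited precision, even where the problem remains solvable with polynomially many queries.

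## 1 INTRODUCTION

Bilevel optimization (BO) is a standard model for hyper-parameter tuning and meta-learning. We consider its composite form

$$\min_{x\in\mathcal X\subseteq\mathbb R^{d_1}}\Phi(x)=F(x)+h(x),\qquad F(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_2}}g(x,y).\tag{1}$$

Here $h$ is a known convex function, and $f$ and $g$ are accessible only through sampled values. We write $d=d_1+d_2$ and measure accuracy by the norm $\varepsilon$ of the gradient mapping. Several papers cited below use $\epsilon=\varepsilon^2$.

Aghasi & Ghadimi (2024) solved the case $h=0$ by Gaussian smoothing with $\tilde O(d^4\varepsilon^{-6})$ queries. Our starting point is the paper that introduces BreZOSBA (Anonymous). It handles $h$ by mirror descent and states the bound $O(d_1d^2\varepsilon^{-4})$. For $h=0$, Aghasi et al. (2025) and Rando & Vaiter (2026) have since obtained $O(d\varepsilon^{-4})$. This matches the high-dimensional single-level lower bound of Xia & Yuan (2026).

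The BreZOSBA guarantee also contains a smoothing bias that does not decrease with the number of queries. It is suppressed by taking lower-level radii of order $\varepsilon^2/d^2$. At those radii, an evaluation error of order $\varepsilon^5/d^4$ already shifts the Hessian estimate by $\varepsilon$ (Section 3.3). A black box that is a simulator, or that satisfies the smoothness assumptions only approximately, need not be so accurate. How small can any algorithm make the bias at a given precision, and how many queries does that take?

**Table 1:** Query bounds for black-box BO. Here $E$ is as in the abstract, $E^{\rm lin}=[a_1]+[a_2]$ and $\ell=\log(3d_2)$. Theorem 3 holds for $d_1\le d_2$ and every fixed integer $q\ge1$, and uses errors that depend on past queries.

| Methods | Ref. | Values | Queries | Accuracy |
|---|---|---|---|---|
| ZDSBA | Aghasi & Ghadimi (2024) | exact | $\tilde O(d^4\varepsilon^{-6})$ | $\varepsilon$ |
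| BreZOSBA | Anonymous | exact | $O(d_1d^2\varepsilon^{-4})$ | $\varepsilon$ |
| Penalty method | Aghasi et al. (2025) | exact | $O(d\varepsilon^{-4})$ | $\varepsilon$ |
| Algorithm 1, no Jacobian | Theorem 1(b) | inexact | $\tilde O(d\varepsilon^{-4})$ | $O(\varepsilon+E^{\rm lin})$ |
| Any algorithm | Theorem 3 | inexact | $c_qd_1d_2(d_1/d_2)^{1/q}/\ell$ | $\Omega(E^{\rm lin}/\sqrt\ell)$ |
| Algorithm 1 | Theorem 1(a) | inexact | $\tilde O(d_1d_2\varepsilon^{-4})$ | $O(\varepsilon+E)$ |
| Any algorithm | Theorem 2 | inexact | $N\ge3$ | $\Omega(E/\log N)$ |

Table 1 summarizes our answer, which holds under Assumptions 1–4 below. The three quantities in $E$ have simple meanings:

- $a_1$ is the error of differentiating along the $d_1$ upper-level directions.
- $a_2$ is the error in the adjoint vector $z$ that BreZOSBA tracks.
- $b$ is the error in the Jacobian of $y^*$.

The lower-level dimension enters $E$ only through the product of the last two errors. An accurate Jacobian can therefore compensate for an adjoint vector that cannot be measured at all. The Jacobian has $d_1d_2$ entries, and Theorem 3 shows that nearly this many queries are needed to benefit from it, by any method. We also refine $E$ to account for the budget. For $N\ge\max\{3,(d_1d_2)^2\}$, our upper and lower bounds then agree up to a constant factor and an additive $O(N^{-1/20})$.

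## 2 Related Works

### 2.1 Black-Box Bilevel Optimization

BreZOSBA combines the auxiliary-variable scheme of Dagréou et al. (2022) with the Bregman step of Huang et al. (2022). It and the other methods in the first three rows of Table 1 evaluate each sampled function exactly. Cesaroni et al. (2026) study a direct-search method with inexact lower-level solutions. We know of no earlier lower bound that relates the precision of the two black boxes to the two dimensions.

Several ingredients of our upper bound are borrowed. Finite differences along the adjoint vector appear in Yang et al. (2023). Corrections that leave only a product of a primal and an adjoint error are classical (Pierce & Giles, 2000). El Khoury et al. (2026) give such a doubly robust hypergradient for a statistical bilevel model. Lemma 2 is an identity of this kind. Our contribution is to evaluate the correction with an error independent of $d_2$, and to prove that the resulting accuracy is optimal.

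### 2.2 Optimization with Inexact Function Values

The closest lower bounds concern single-level problems. Singer & Vondrák (2015) and Risteski & Li (2016) use concentration of measure to hide a direction inside a bounded error. Admissible error levels are studied further by Pasechnyuk-Vilensky et al. (2023) and Loginov et al. (2026). Theorem 2 uses the same hiding principle, and we claim no novelty for its single-level term $(\delta_f\sqrt{d_1})^{1/2}$. The product term and the intermediate regime of Theorem 3 come from the bilevel structure.

Our derivative estimator reweights Gaussian probes as in Bubeck et al. (2019) and Carmon et al. (2023). It aggregates them by directional medians of means, as in Lugosi & Mendelson (2019). Theorem 3 uses the conditioning method for hidden random matrices (Simchowitz et al., 2018) and a volume argument familiar from linear bandits (Russo & Van Roy, 2013).

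## 3 Preliminaries

### 3.1 Notations

We use $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_j$ for the $j$-th largest singular value. We write $w=(x,y)$, and $\nabla_1,\nabla_2$ for derivatives in $x,y$. Throughout, $[t]=\min\{1,t\}$. Fix $L\ge2$. The positive constants $c,C$ depend only on $L$, and $c_q,C_q$ only on $q$. They may change from line to line.

For $k\ge1$, which plays the role of the logarithm of the budget, let $D(n)=\max\{1,\sqrt{n/k}\}$ and $D_i=D(d_i)$. From now on,

$$a_i=(\delta_fD_i)^{1/2}+(\delta_gD_i)^{1/3},\qquad b=(\delta_gD_1D_2)^{1/3},\qquad E_k=[a_1]+[b][a_2].\tag{2}$$

Thus $E=E_1$, and $E^{\rm lin}$ is $[a_1]+[a_2]$ evaluated at $k=1$. Directly from (2),

$$(k'/k)^{7/12}E_{k'}\le E_k\le E_{k'}\qquad(1\le k'\le k).\tag{3}$$

### 3.2 Problem Setting

We are given a starting point $x^1\in\mathcal X$ and make the following assumptions on Problem (1).

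**Assumption 1.** *The maps $f$ and $\nabla f$ are $L$-Lipschitz on $\mathbb R^d$.*

**Assumption 2.** *The maps $\nabla g$ and $\nabla^2g$ are $L$-Lipschitz on $\mathbb R^d$. Every $g(x,\cdot)$ is $1/L$-strongly convex, and $\|y^*(x^1)\|\le L$.*

**Assumption 3.** *The set $\mathcal X$ is closed and convex, $h:\mathbb R^{d_1}\to\mathbb R$ is convex, and $\Phi(x^1)-\inf_{\mathcal X}\Phi\le L$.*

**Assumption 4.** *The samples $f(\cdot;\xi)\in C^1$ and $g(\cdot;\zeta)\in C^2$ have means $f$ and $g$. At every point, $\nabla f(\cdot;\xi)$, $\nabla g(\cdot;\zeta)$ and $\nabla^2g(\cdot;\zeta)$ differ from $\nabla f$, $\nabla g$ and $\nabla^2g$ by at most $L^2$ in expected squared norm.*

These follow the assumptions of the BreZOSBA paper. We impose them on the whole space because Gaussian probes leave $\mathcal X$. We omit the requirement that $g$ itself be Lipschitz, which is incompatible with strong convexity on $\mathbb R^{d_2}$.

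**Oracle.** An algorithm may draw independent samples and evaluate any of them at any point. Each evaluation is one query. The answer is within $\delta_f$ of $f(w;\xi)$, or within $\delta_g$ of $g(w;\zeta)$. The error may depend on everything drawn or asked so far.

**Accuracy.** Under Assumptions 1 and 2, $\nabla F$ has a Lipschitz constant $L_F\ge1$ that depends only on $L$ (Lemma 5). Put $\alpha=1/L_F$. Let $\psi$ be continuously differentiable and $1$-strongly convex, with Bregman distance $\mathcal B_\psi(x',x)=\psi(x')-\psi(x)-\langle\nabla\psi(x),x'-x\rangle$. Define

$$\mathcal P(x,v)=\arg\min_{x'\in\mathcal X}\Big\{\langle v,x'\rangle+h(x')+\tfrac1\alpha\mathcal B_\psi(x',x)\Big\},\qquad \mathcal G(x)=\frac{x-\mathcal P(x,\nabla F(x))}{\alpha}.$$

The algorithm knows $L,\delta_f,\delta_g,\mathcal X,h,\psi$ and the dimensions. Let $\varepsilon^*(N)$ be the infimum of all $\varepsilon$ for which some randomized $N$-query algorithm returns $\hat x$ with $\|\mathcal G(\hat x)\|\le\varepsilon$, with probability at least $3/4$, for every instance and every admissible choice of errors.

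### 3.3 Gaussian Smoothing with Inexact Values

BreZOSBA estimates $\nabla_{12}^2g$ by

$$\frac{g(x+\eta_2u,y+\mu_2v;\zeta)+g(x-\eta_2u,y-\mu_2v;\zeta)-2g(x,y;\zeta)}{\eta_2\mu_2}\,uv^\top,$$

with standard Gaussian $u,v$. Adding $\delta_g\operatorname{sign}(u_1v_1)$ to the first two values moves the mean of the $(1,1)$ entry by $4\delta_g/(\pi\eta_2\mu_2)$. At the prescribed radii $\eta_2=\mu_2=O(\varepsilon^2/d^2)$, this shift is at most $\varepsilon$ only if $\delta_g=O(\varepsilon^5/d^4)$. Larger radii reduce the shift but increase the smoothing bias.

## 4 A Zeroth-Order Bilevel Algorithm for Inexact Values

This section gives the algorithm against which the lower bounds are matched. All proofs are in the appendix.

### 4.1 Hypergradient Estimation

One estimator serves for all derivatives. For a function $\phi$ of $j\in\{1,2\}$ vector blocks, let $\partial\phi$ be its gradient if $j=1$ and its mixed Hessian block if $j=2$.

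**Lemma 1.** *Let $\phi(\cdot;\xi)$ be a random $C^j$ function on $\mathbb R^{n_1}\times\dots\times\mathbb R^{n_j}$ with mean $\phi\in C^j$, observed with errors at most $\delta$. Suppose $\mathbb E\|\partial\phi(w;\xi)\|^2\le G^2(1+\|w\|^2)$ for all $w$, where $G\ge1$. Suppose also that either $\partial\phi$ is $\Lambda$-Lipschitz (put $\iota=1$) or its derivative is (put $\iota=2$).*

*For $r,\varepsilon,\beta\in(0,1]$, one can estimate $\partial\phi(0)$ from $C_0G^2e^{2k}n_1\cdots n_j\,\varepsilon^{-2}\log(2/\beta)$ queries so that, with probability at least $1-\beta$, the error has norm at most*

$$C_0\big(\varepsilon+\Lambda r^\iota+\vartheta/r^j\big),\qquad \vartheta=\delta D(n_1)\cdots D(n_j).$$

*Here $C_0$ is an absolute constant.*

We use the lemma only when $\vartheta\le1$, and take $r=\max\{\varepsilon,\vartheta^{1/(\iota+j)}\}$. For bounded $\Lambda$, the error is then $O(\varepsilon+\vartheta^{\iota/(\iota+j)})$.

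At a point $(x,y)$, write $H=\nabla_{22}^2g$ and $K=\nabla_{12}^2g$, and set

$$z^*=H^{-1}\nabla_2f,\qquad J^*=-H^{-1}K^\top,\qquad\bar\nabla f=\nabla_1f-Kz^*.$$

**Lemma 2.** *For all $z\in\mathbb R^{d_2}$ and $J\in\mathbb R^{d_2\times d_1}$,*

$$(\nabla_1f+J^\top\nabla_2f)-(K+J^\top H)z=\bar\nabla f+(J-J^*)^\top H(z^*-z).\tag{4}$$

Each of the two terms on the left of (4) is a derivative of a function of at most $d_1+1$ variables. We estimate these terms directly, without assembling them from estimates of $\nabla_2f$, $K$ and $H$. This keeps $d_2$ out of their errors. Table 2 lists every use of Lemma 1.

**Table 2:** Derivatives used by Algorithm 1. The variables are $u\in\mathbb R^{d_1}$, $v\in\mathbb R^{d_2}$ and $t\in\mathbb R$.

| $\partial\phi(0)$ | $\phi$ | Blocks | $\iota$ | $\vartheta^{\iota/(\iota+j)}$ |
|---|---|---|---|---|
| $\nabla_2g$ | $g(x,y+v)$ | $v$ | 2 | $(\delta_gD_2)^{2/3}$ |
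| $\nabla_2f$ | $f(x,y+v)$ | $v$ | 1 | $(\delta_fD_2)^{1/2}$ |
| $Hz$ | $g(x,y+v+tz)$ | $v,t$ | 1 | $(\delta_gD_2)^{1/3}$ |
| $HJ+K^\top$ | $g(x+u,y+Ju+v)$ | $v,u$ | 1 | $b$ |
| $\nabla_1f+J^\top\nabla_2f$ | $f(x+u,y+Ju)$ | $u$ | 1 | $(\delta_fD_1)^{1/2}$ |
| $(K+J^\top H)z$ | $g(x+u,y+Ju+tz)$ | $u,t$ | 1 | $(\delta_gD_1)^{1/3}$ |

### 4.2 The Upper-Level Bregman Step

The estimate drives the same mirror step as in BreZOSBA. Let $c_0\in(0,1)$ and $C_1\ge1$ be the constants of Lemma 3. For $\varepsilon\in(0,1]$, set

$$R=1+2L^{5/2},\quad S=\lceil L^2\log(R/\varepsilon)\rceil,\quad T=1+\lceil L/(\alpha\varepsilon^2)\rceil,\quad \beta=\frac1{4T(4S+2)}.$$

Below, $\operatorname{Est}$ denotes a fresh call to Lemma 1 at $(x^t,y)$ according to Table 2.

> **Algorithm 1** Bregman method with a corrected hypergradient
>
> **Input:** $x^1$, $y=0$, $\varepsilon$, $k$, and $\hat\varepsilon=C_1(\varepsilon+E_k)$.
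>
> **for** $t=1,\dots,T$ **do**
>
> 1. Set $z=0$, $J=0$, $\hat\nabla F=0$. If $\varepsilon+E_k>c_0$, go to step 6.
> 2. Repeat $S$ times: $y\leftarrow y-L^{-1}\operatorname{Est}(\nabla_2g)$.
> 3. If $\varepsilon+a_2\le c_0$, repeat $S$ times: $z\leftarrow z-L^{-1}(\operatorname{Est}(Hz)-\operatorname{Est}(\nabla_2f))$.
> 4. If $\varepsilon+b\le c_0$, repeat $S$ times: $J\leftarrow J-L^{-1}\operatorname{Est}(HJ+K^\top)$.
> 5. Set $\hat\nabla F=\operatorname{Est}(\nabla_1f+J^\top\nabla_2f)-\operatorname{Est}((K+J^\top H)z)$.
> 6. Set $x^{t+1}=\mathcal P(x^t,\hat\nabla F)$. If $\|x^{t+1}-x^t\|\le4\alpha\hat\varepsilon$, return $x^t$.
>
> **end for**, and return $x^T$.

The *linear variant* takes $k=1$, replaces $E_k$ by $E^{\rm lin}$, and always skips step 4.

## 5 Convergence Analysis

We first bound the error of one hypergradient.

**Lemma 3.** *Under Assumptions 1, 2 and 4, there are $c_0,C_1$ depending only on $L$ with the following property. If iteration $t$ starts with $\|y-y^*(x^t)\|\le R$, then with conditional probability at least $1-1/(4T)$,*

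$$\|\hat\nabla F-\nabla F(x^t)\|\le\hat\varepsilon,$$

*and step 2, if executed, ends with $\|y-y^*(x^t)\|\le1$. The same holds for the linear variant.*

**Theorem 1.** *Let Assumptions 1–4 hold, and let $\varepsilon\in(0,1]$ and $k\ge1$.*

*(a) Algorithm 1 makes at most $Ce^{2k}d_1d_2\,\varepsilon^{-4}\log^2(2/\varepsilon)$ queries. With probability at least $3/4$, its output satisfies $\|\mathcal G(\hat x)\|\le C(\varepsilon+E_k)$.*

*(b) The linear variant makes at most $C(d_1+d_2)\varepsilon^{-4}\log^2(2/\varepsilon)$ queries. With probability at least $3/4$, its output satisfies $\|\mathcal G(\hat x)\|\le C(\varepsilon+E^{\rm lin})$.*

**Remark 1.** For $k=1$, both budgets lie within the bound stated for BreZOSBA, up to the logarithm. Only queries are counted: the estimator of Lemma 1 solves a linear program of exponential size.

## 6 Lower Bounds

### 6.1 Hard Instances

All our instances have no sampling noise, and use $\mathcal X=\mathbb R^{d_1}$, $h=0$, $\psi=\frac12\|\cdot\|^2$ and $x^1=0$. Hence $\mathcal G=\nabla F$. With $s$ denoting the first coordinate of $y$, they have the form

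$$f=\sqrt{1+\|x\|^2}+s+\varphi_f(w),\qquad g=\tfrac12\|y\|^2+\varphi_g(w).\tag{5}$$

On such instances, a nearly stationary point reveals the hypergradient at the origin.

**Lemma 4.** *There is an absolute $\lambda_0>0$ with the following property. Let $\varphi_f,\varphi_g$ be smooth with $\nabla\varphi_g(0)=0$. Suppose that $\nabla\varphi_f$, $\nabla^2\varphi_f$, $\nabla^2\varphi_g$ and $\nabla^3\varphi_g$ have norm at most $\lambda_0$ everywhere. Then (5) satisfies Assumptions 1–4 and $y^*(0)=0$. Moreover, with $p=\nabla F(0)$, every $x$ satisfies*

$$\|\nabla F(x)\|\le\|p\|/10\quad\Longrightarrow\quad\|x+p\|\le\|p\|/4.$$

### 6.2 The Best Attainable Accuracy

To obtain the product $[b][a_2]$, we hide a direction $u$ in $x$ and a direction $\theta$ in $y$. One perturbation couples $u$ to $\theta$. Another makes the upper-level value respond to $\theta$. Neither is visible to the algorithm, but together they move the stationary point.

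**Theorem 2.** *For all $d_1,d_2\ge1$, $\delta_f,\delta_g\ge0$, $k\ge1$ and $N\le e^k$,*

$$\varepsilon^*(N)\ge cE_k.$$

*This holds even without sampling noise, and with errors that are fixed continuous functions of the query point.*

**Corollary 1.** *If $N\ge\max\{3,(d_1d_2)^2\}$, then*

$$cE_{\log N}\le\varepsilon^*(N)\le C\big(E_{\log N}+N^{-1/20}\big).$$

**Remark 2.** Let $\delta_f=\delta_g=\delta$, and let $\varepsilon$ be below a small constant. Solving $E\lesssim\varepsilon$ gives the largest error that a polynomial number of queries can tolerate. Up to logarithmic factors, it is

$$\delta\asymp\min\Big\{\frac{\varepsilon^3}{\sqrt{d_1}},\ \frac{\max\{\varepsilon^3,\ \varepsilon^{3/2}d_1^{-1/4}\}}{\sqrt{d_2}}\Big\}.$$

For $d_1\asymp d_2$ this is $\varepsilon^3/\sqrt d$, compared with $\varepsilon^5/d^4$ in Section 3.3. For a single hyper-parameter it is $\min\{\varepsilon^3,\varepsilon^{3/2}/\sqrt{d_2}\}$, which does not depend on $d_2$ until $d_2$ reaches $\varepsilon^{-3}$.

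### 6.3 The Cost of the Best Accuracy

If $d_1\ge d_2$, then $E\le E^{\rm lin}\le2E$, so the linear variant already attains $E$. Otherwise the two levels can be far apart. The next theorem shows that the factor $d_1d_2$ in Theorem 1(a) is then nearly necessary.

**Theorem 3.** *For every integer $q\ge1$ there is $c_q>0$ with the following property. Let $1\le d_1\le d_2$, $\delta_f,\delta_g\ge0$ and $\ell=\log(3d_2)$. Then*

$$N\le c_q\,\frac{d_1d_2}{\ell}\Big(\frac{d_1}{d_2}\Big)^{1/q}\quad\Longrightarrow\quad\varepsilon^*(N)\ge c_q\,\frac{E^{\rm lin}}{\sqrt\ell}.$$

*The instances have no sampling noise, and only one of the two black boxes is inexact. Its errors depend on the past queries.*

Here the lower level passes $x$ through $q$ random matrices. The adjoint vector points along the image of a hidden vector $u$ under their product. With too few queries, the part of the product that the algorithm has learned is close to a matrix of small rank. The oracle can then answer within its tolerance while disclosing only a small fraction of the coordinates of $u$.

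**Remark 3.** All three regimes occur in one family. Let $d_1=n$, $d_2=n^2$, $\delta_g=0$ and $\delta_f=n^{-\gamma}$, with target accuracy $1/\log n$. For fixed $\gamma$ and $n\to\infty$, Theorems 1–3 give:

| Precision | Optimal number of queries |
|---|---|
| $\gamma>1$ | at most $n^{2+o(1)}=(d_1+d_2)^{1+o(1)}$ |
| $1/2<\gamma<1$ | $n^{3\pm o(1)}=(d_1d_2)^{1\pm o(1)}$ |
| $0<\gamma<1/2$ | at least $\exp(n^{1-2\gamma})$ |

## 7 Conclusion

With inexact values, the bias in black-box bilevel optimization can be lowered to $E$ and, up to logarithms, no further with polynomially many queries. Between the levels $E$ and $E^{\rm lin}$, the dimension factor $d_1(d_1+d_2)^2$ of BreZOSBA can be improved to $d_1d_2$ but not to $d_1+d_2$ in general. We have not determined the dependence on the condition number or the optimal power of $\varepsilon$ in this middle regime. We also do not know whether Theorem 3 holds for errors fixed in advance.

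## REFERENCES

A. Aghasi and S. Ghadimi. Fully zeroth-order bilevel programming via Gaussian smoothing. arXiv:2404.00158, 2024.

A. Aghasi, J. Kwon, and S. Ghadimi. Optimal zeroth-order bilevel optimization. arXiv:2510.03646, 2025.

Anonymous. Query efficient nonsmooth stochastic black-box bilevel optimization with Bregman distance. Manuscript under double-blind review.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.

Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, and K. Tian. ReSQueing parallel and private stochastic convex optimization. *FOCS*, 2023.

E. Cesaroni, G. Liuzzi, and S. Lucidi. Derivative-free bilevel optimization with inexact lower-level solutions. arXiv:2603.20759, 2026.

M. Dagréou, P. Ablin, S. Vaiter, and T. Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. *NeurIPS*, 2022.

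K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

F. El Khoury, H. Zenati, N. Kallus, M. Arbel, and A. Bibaut. Parametric rates for nonparametric conditional-moment bilevel optimization. arXiv:2605.21341, 2026.

S. Ghadimi, G. Lan, and H. Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Mathematical Programming*, 155:267–305, 2016.

S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.

F. Huang, J. Li, S. Gao, and H. Huang. Enhanced bilevel optimization via Bregman distance. *NeurIPS*, 2022.

T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, and A. Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517, 2026.

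G. Lugosi and S. Mendelson. Near-optimal mean estimators with respect to general norms. *Probability Theory and Related Fields*, 175, 2019.

D. Pasechnyuk-Vilensky, I. Pavlov, M. Takáč, and A. Gasnikov. Information-theoretic upper bounds for deterministic noise in zeroth-order convex optimization. arXiv:2306.16371, 2023.

N. Pierce and M. Giles. Adjoint recovery of superconvergent functionals from PDE approximations. *SIAM Review*, 42, 2000.

M. Rando and S. Vaiter. ZOBA: An efficient single-loop zeroth-order bilevel optimization algorithm. arXiv:2601.21836, 2026.

A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. *NeurIPS*, 2016.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

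Y. Singer and J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. *NeurIPS*, 2015.

Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

Y. Yang, P. Xiao, and K. Ji. Achieving $O(\epsilon^{-1.5})$ complexity in Hessian/Jacobian-free stochastic bilevel optimization. *NeurIPS*, 2023.

## A Additional Lemmas

**Lemma 5.** *(a) (Ghadimi & Wang, 2018.) Under Assumptions 1 and 2, $y^*$ is $L^2$-Lipschitz and $\nabla F(x)=\bar\nabla f(x,y^*(x))$. Both $\bar\nabla f$ and $\nabla F$ are bounded and Lipschitz, with constants depending only on $L$.*

*(b) (Ghadimi et al., 2016, Lemma 1 and Proposition 1.) Let $x\in\mathcal X$, $x^+=\mathcal P(x,v)$ and $\hat{\mathcal G}=(x-x^+)/\alpha$. Then $\langle v,\hat{\mathcal G}\rangle\ge\|\hat{\mathcal G}\|^2+(h(x^+)-h(x))/\alpha$. The map $v\mapsto\hat{\mathcal G}$ is $1$-Lipschitz.*

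**Lemma 6.** *(a) If $U\sim\mathcal N(0,s^2I)$ and $\omega$ is an odd $C^1$ function, then $\mathbb E\,\omega(U)^2\le s^2\,\mathbb E\|\nabla\omega(U)\|^2$.*

*(b) If $u$ is uniform on the unit sphere of $\mathbb R^n$, then $\Pr(|\langle u,x\rangle|>t\|x\|)\le2e^{-nt^2/2}$ for $t\ge0$.*

*(c) Let $A$ be $n\times m$, $m\le n$, with independent $\mathcal N(0,1/n)$ entries. Then $\mathbb E\|A\|\le2$. With probability at least $1-2e^{-t^2/2}$, all singular values of $A$ are within $(\sqrt m+t)/\sqrt n$ of $1$.*

*(d) Let $Z$ be a standard Gaussian vector. Reveal $\langle Z,l_1\rangle,\dots,\langle Z,l_m\rangle$, where each $l_i$ is a function of the earlier answers. Let $\Pi$ project onto the span of the $l_i$. Given the answers, $Z\sim\mathcal N(\Pi Z,I-\Pi)$. The coordinate of $Z$ along each new Gram–Schmidt direction is standard normal given the past.*

*Proof.* Part (a) is the Gaussian Poincaré inequality, applied to symmetric truncations of $\omega$, which have mean zero. For (b) see Ball (1997), and for (c) see Davidson & Szarek (2001). Part (d) follows by induction. A new answer is either already determined or equivalent to one coordinate of the remaining standard Gaussian, and that coordinate is independent of the others. ∎

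**Lemma 7.** *Let $m_1,\dots,m_j$ have norm at most $\rho$ and lie within $\eta>0$ of a subspace $W$. Suppose each $m_i$ has distance more than $2\eta$ from the span of its predecessors. Then $j\le2\dim W\cdot\log_2\max\{1,\rho/\eta\}$.*

*Proof.* If $\rho\le\eta$, then $j=0$. Otherwise, apply the linear map that scales $W$ by $\eta/\rho$ and fixes $W^\perp$. The images have norm at most $\sqrt2\eta$. The original vectors span a parallelepiped of $j$-volume at least $(2\eta)^j$. The map multiplies $j$-volumes by at least $(\eta/\rho)^{\dim W}$. Hadamard's inequality gives $(\eta/\rho)^{\dim W}(2\eta)^j\le(\sqrt2\eta)^j$. ∎

## B Detailed Proofs of the Upper Bounds

### B.1 Proof of Lemma 1

Put $k_i=\min\{k,n_i\}$ and $t_i=r\sqrt{k_i/n_i}=r/D(n_i)$. Then $r/\sqrt{n_i}\le t_i\le r$. Define

$$Y(w;\xi)=2^{-j}\sum_{\sigma\in\{\pm1\}^j}\sigma_1\cdots\sigma_j\,\phi(\sigma_1w_1,\dots,\sigma_jw_j;\xi).$$

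This function is odd in each block. One *probe* draws $\xi$ and independent standard Gaussian vectors $Z_i\in\mathbb R^{n_i}$, and sets $U_i=rZ_i/\sqrt{n_i}$. With $2^j$ queries it obtains $Y(U;\xi)$ up to error $\delta$.

For a tuple $p=(p_1,\dots,p_j)$ of unit vectors, define

$$W_p=\prod_i\exp\big(\sqrt{k_i}\langle p_i,Z_i\rangle-k_i/2\big),\qquad X_p=\frac{Y(U;\xi)\,W_p}{t_1\cdots t_j}.$$

For a vector or matrix $A$, let $A\{p\}$ denote $\langle A,p_1\rangle$ or $p_1^\top Ap_2$. The same probes serve every $p$.

**Second moment.** Weighting by $W_p^2$ shifts each $U_i$ by $2t_ip_i$ and multiplies the total mass by $e^{\sum_ik_i}\le e^{2k}$. For an odd $C^1$ function $\omega$ of block $i$, Lemma 6(a) and integration along the shift give

$$\begin{aligned}\mathbb E\,\omega(U_i+2t_ip_i)^2&\le2t_i^2\,\mathbb E\|\nabla\omega(U_i)\|^2+8t_i^2\int_0^1\mathbb E\|\nabla\omega(U_i+2\tau t_ip_i)\|^2d\tau\\&=10t_i^2\,\mathbb E\|\nabla\omega(V_i')\|^2.\end{aligned}$$

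Here $V_i'=U_i+2\tau_it_ip_i$, where $\tau_i$ is independent, equals $0$ with probability $1/5$, and is otherwise uniform on $[0,1]$.

Apply this inequality to $Y$ in block 1. If $j=2$, apply it again in block 2 to each coordinate of the block-1 gradient of $Y$, which is odd in block 2. We obtain

$$\mathbb EX_p^2\le10^je^{2k}\,\mathbb E\|\partial Y(V';\xi)\|_F^2.$$

Now $\partial Y(w;\xi)$ is an average of values of $\partial\phi(\cdot;\xi)$ at points of norm $\|w\|$. Also $V'$ is independent of $\xi$, and $\mathbb E\|V'\|^2\le10$. Put $\nu=1$ if $j=1$ and $\nu=\min\{n_1,n_2\}$ if $j=2$. Since $\|\cdot\|_F^2\le\nu\|\cdot\|^2$,

$$\mathbb EX_p^2\le1100\,e^{2k}\nu G^2.\tag{6}$$

**Mean.** Weighting by $W_p$ shifts each $U_i$ by $t_ip_i$ and preserves the total mass. By the symmetry of each $U_i$ and the fundamental theorem of calculus,

$$\mathbb EX_p=\mathbb E\,\partial\phi(V)\{p\},\qquad V_i=U_i+\tau_i't_ip_i,$$

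where the $\tau'_i$ are independent and uniform on $[-1,1]$. We have $\mathbb EV=0$ and $\mathbb E\|V\|^2\le4r^2$. The Lipschitz bound if $\iota=1$, or a first-order expansion if $\iota=2$, gives

$$|\mathbb EX_p-\partial\phi(0)\{p\}|\le2\Lambda r^\iota.$$

**Aggregation.** Let each $p_i$ range over a $1/4$-net of the unit sphere with at most $9^{n_i}$ points. Draw $M$ independent groups of $B$ probes, where

$$M=\Big\lceil8\sum_in_i+4\log(1/\beta)\Big\rceil,\qquad B=\lceil17600\,e^{2k}\nu G^2\varepsilon^{-2}\rceil.$$

Call a group *good for $p$* if its average of $X_p$ is within $\varepsilon$ of $\mathbb EX_p$ and its average of $W_p$ is at most $16$. This event does not involve the oracle errors. By (6) and the Chebyshev and Markov inequalities, it has probability at least $7/8$. By Hoeffding's inequality, every $p$ in the net has a strict majority of good groups, except with probability $9^{\sum_in_i}e^{-9M/32}\le\beta$.

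In a good group, the oracle errors move the average of $X_p$ by at most $16\delta/(t_1\cdots t_j)=16\vartheta/r^j$, however they are chosen. So the median $\mu_p$ of the observed group averages satisfies

$$|\mu_p-\partial\phi(0)\{p\}|\le\eta:=\varepsilon+2\Lambda r^\iota+16\vartheta/r^j.$$

Return an $A$ that minimizes $\max_p|A\{p\}-\mu_p|$. Then $|(A-\partial\phi(0))\{p\}|\le2\eta$ on the net, and hence $\|A-\partial\phi(0)\|\le4\eta$. The number of queries is $2^jBM$. This has the stated size because $\nu\sum_in_i\le2\prod_in_i$. ∎

### B.2 Proof of Lemma 2

Substitute $K=-(J^*)^\top H$ and $\nabla_2f=Hz^*$. The left side of (4) becomes $\nabla_1f+J^\top Hz^*-(J-J^*)^\top Hz$. Subtracting $\bar\nabla f=\nabla_1f+(J^*)^\top Hz^*$ gives the claim. ∎

### B.3 Proof of Lemma 3

We have $\|z^*\|,\|J^*\|\le L^2\le R$. Thus each of $y,z,J$ starts within $R$ of its target $y^*(x^t),z^*,J^*$. The last two targets are evaluated at the $y$ produced by step 2.

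As long as these distances stay at most $R$, every row of Table 2 satisfies the hypotheses of Lemma 1 with $G,\Lambda\le C$. For the first row, use $\|\nabla_2g(x^t,y+v)\|\le L(R+\|v\|)$. For the others, the inner linear maps have norm at most $C$, and $\|\nabla f\|,\|\nabla^2g\|\le L$.

Hence there is $C_2=C_2(L)\ge1$ such that successful calls in steps 2, 3, 4 and 5 have total error at most $C_2$ times

$$\varepsilon+(\delta_gD_2)^{2/3},\qquad\varepsilon+a_2,\qquad\varepsilon+b,\qquad\varepsilon+a_1,$$

respectively, whenever the quantity in question is at most $1$. Put $c_0=1/(1+LC_2)$.

If $\varepsilon+E_k>c_0$, then $\hat\nabla F=0$. The claim holds for large $C_1$ because $\nabla F$ is bounded.

Otherwise, since $E_k\ge[a_1]+[(\delta_gD_2)^{1/3}]^2$ and $E_k<1$,

$$a_1+(\delta_gD_2)^{2/3}\le E_k.\tag{7}$$

With exact derivatives, each update in steps 2–4 multiplies the difference from the target by a matrix $I-H'/L$ with $L^{-1}I\preceq H'\preceq LI$. In step 2, $H'$ is an average of Hessians along a segment. An error of at most $\eta\le C_2c_0\le1/L$ therefore gives

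$$\text{new distance}\le(1-L^{-2})\cdot\text{old distance}+\eta/L.$$

So the distances stay at most $R$ while the calls succeed. There are at most $4S+2$ calls, and all succeed with probability at least $1-1/(4T)$.

After $S$ updates, the distance is at most $\varepsilon+L\eta$. In particular $\|y-y^*(x^t)\|\le(1+LC_2)c_0=1$, and

$$\|y-y^*(x^t)\|\le C\big(\varepsilon+(\delta_gD_2)^{2/3}\big),\quad\|z-z^*\|\le C(\varepsilon+[a_2]),\quad\|J-J^*\|\le C(\varepsilon+[b]).$$

The last two bounds also hold when the corresponding step is skipped. In that case the distance is at most $L^2$ and the expression in parentheses exceeds $c_0$. By Lemma 2, Lemma 5(a) and (7),

$$\|\hat\nabla F-\nabla F(x^t)\|\le C_2(\varepsilon+a_1)+L\|J-J^*\|\,\|z-z^*\|+C\|y-y^*(x^t)\|\le C_1(\varepsilon+E_k).$$

For the linear variant, use $\|J-J^*\|\le L^2$ and $E_1\le E^{\rm lin}$ in the same argument. ∎

### B.4 Proof of Theorem 1

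Let $\hat{\mathcal G}^t=(x^t-x^{t+1})/\alpha$, and suppose the conclusion of Lemma 3 has held through iteration $t$. Smoothness of $F$ and Lemma 5(b) give

$$\Phi(x^{t+1})\le\Phi(x^t)-\tfrac\alpha2\|\hat{\mathcal G}^t\|^2+\alpha\hat\varepsilon\|\hat{\mathcal G}^t\|.$$

If the stopping test fails, then $\|\hat{\mathcal G}^t\|>4\hat\varepsilon$. So $\Phi$ decreases by at least $\frac\alpha4\|\hat{\mathcal G}^t\|^2\ge4\alpha\varepsilon^2$. By Assumption 3, these decreases total at most $L$. This has two consequences.

First, $\|x^{t+1}-x^t\|^2\le4\alpha L\le4L$. Hence the next iteration starts with $\|y-y^*(x^{t+1})\|\le1+2L^{5/2}=R$, and Lemma 3 applies again. It applies initially by Assumption 2. When steps 2–5 are skipped, its conclusion needs no condition on $y$.

Second, the test cannot fail $T$ times. With probability at least $3/4$, the algorithm therefore stops at some $t\le T$, and Lemma 5(b) gives $\|\mathcal G(x^t)\|\le\|\hat{\mathcal G}^t\|+\hat\varepsilon\le5\hat\varepsilon$.

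There are at most $T(4S+2)\le C\varepsilon^{-2}\log(2/\varepsilon)$ calls to Lemma 1. Each costs at most $Ce^{2k}\varepsilon^{-2}\log(2/\varepsilon)$ times the product of its block dimensions. That product is $d_1d_2$ in step 4, and $d_1$ or $d_2$ elsewhere. ∎

## C Detailed Proofs of the Lower Bounds

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Put $\chi_r(w)=\chi(\|w\|^2/r^2)$. Let $0<r\le1$, and let $l_1,l_2$ be linear forms of norm at most $1$. Rescaling to $r=1$ shows that the following are bounded by an absolute constant in every dimension:

- the first and second derivatives of $r\chi_rl_1$;
- the second and third derivatives of $r\chi_rl_1l_2$.

Small multiples of these functions may therefore be used in Lemma 4.

### C.1 Proof of Lemma 4

For $\lambda_0\le1/2$, Assumptions 1, 2 and 4 are immediate, and $\nabla g(0)=0$ gives $y^*(0)=0$. Write $F(x)=\sqrt{1+\|x\|^2}+P(x)$. With all derivatives evaluated at $(x,y^*(x))$, the Jacobian of $y^*$ and the gradient of $P$ are

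$$J^*=-(I+\nabla^2_{22}\varphi_g)^{-1}\nabla^2_{21}\varphi_g,\qquad\nabla P=\nabla_1\varphi_f+(J^*)^\top(\mathbf e_1+\nabla_2\varphi_f).$$

Both are bounded by $O(\lambda_0)$ and are $O(\lambda_0)$-Lipschitz in $x$. Choose $\lambda_0$ so that both constants for $\nabla P$ are at most $1/20$. Then $F(0)-F(x)\le1-\sqrt{1+\|x\|^2}+\|x\|/20\le1$, which gives Assumption 3.

Note that $p=\nabla P(0)$, and suppose $\|\nabla F(x)\|\le\|p\|/10$. Then $\|x\|/\sqrt{1+\|x\|^2}\le1/20+1/200$, so $\|x\|\le1/10$. It follows that

$$\|\nabla F(x)-x-p\|\le\|x\|^3/2+\|x\|/20\le\|x\|/10.$$

Hence $\|x+p\|\le(\|p\|+\|x\|)/10\le\|p\|/5+\|x+p\|/10$. This gives $\|x+p\|\le\frac29\|p\|$. ∎

### C.2 Proof of Theorem 2 and Corollary 1

Put $\bar b=[b]$ and

$$r_1=[(\delta_fD_1)^{1/2}],\quad r_2=[(\delta_gD_1)^{1/3}],\quad r_3=[(\delta_fD_2)^{1/2}],\quad r_4=[(\delta_gD_2)^{1/3}].$$

Since $E_k\le r_1+r_2+\bar br_3+\bar br_4$, it suffices to treat each nonzero term separately. If $d_2=1$, then $r_3\le r_1$ and $r_4\le r_2$. So the last two terms are needed only for $d_2\ge2$.

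**Instances.** Write $y=(s,v)$. Let $u\in\mathbb R^{d_1}$ and $\theta\in\mathbb R^{d_2-1}$ be independent uniform unit vectors, omitting $\theta$ if $d_2=1$. Let $\lambda\le1/42$ be a small absolute constant, and put

$$Q=-\lambda\bar b\,\chi_{\bar b}\,\langle u,x\rangle\langle\theta,v\rangle.$$

We use four families of the form (5).

| $\varphi_f$ | $\varphi_g$ | $p=\nabla F(0)$ |
|---|---|---|
| $\lambda r_1\chi_{r_1}\langle u,x\rangle$ | $0$ | $\lambda r_1u$ |
| $0$ | $-\lambda r_2\chi_{r_2}s\langle u,x\rangle$ | $\lambda r_2u$ |
| $\lambda r_3\chi_{r_3}\langle\theta,v\rangle$ | $Q$ | $\lambda^2\bar br_3u$ |
| $0$ | $Q-\lambda r_4\chi_{r_4}s\langle\theta,v\rangle$ | $\lambda^2\bar br_4u/(1-\lambda^2r_4^2)$ |

Lemma 4 applies to all of them. To check the last column, note that the cutoffs equal $1$ near the origin, so the lower-level optimality conditions are linear there. In the fourth family, they give

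$$s=\lambda r_4\langle\theta,v\rangle,\qquad\langle\theta,v\rangle=\lambda\bar b\langle u,x\rangle+\lambda r_4s.$$

In the third, $s=0$ and $\langle\theta,v\rangle=\lambda\bar b\langle u,x\rangle$. In the second, $s=\lambda r_2\langle u,x\rangle$.

**Oracle.** Let $\operatorname{clip}_\delta$ denote projection onto the interval $[-\delta,\delta]$. The oracle returns $f-\operatorname{clip}_{\delta_f}(\varphi_f)$ and $g-\operatorname{clip}_{\delta_g}(\varphi_g)$. Call a point $w$ *typical* if

$$|\langle u,x\rangle|\le6\|x\|/D_1\quad\text{and}\quad|\langle\theta,v\rangle|\le6\|v\|/D_2.$$

Each $\chi_r$ vanishes outside the ball of radius $r$. At a typical point, therefore,

$$|Q|\le\frac{36\lambda\bar b^3}{D_1D_2}\le36\lambda\delta_g.$$

In the same way, every other term is at most $6\lambda\delta_f$ or $6\lambda\delta_g$, according to the function it belongs to. So $|\varphi_f|\le\delta_f$ and $|\varphi_g|\le\delta_g$. At typical points the answers are thus those of the instance with $\varphi_f=\varphi_g=0$.

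**Indistinguishability.** Run the algorithm on that unperturbed instance with exact answers. Its queries and output are independent of $(u,\theta)$. If $D_i=1$, the corresponding typicality condition always holds. Otherwise, Lemma 6(b) and $d_2-1\ge d_2/2$ bound its failure probability by $2e^{-9k}$ per query. All queries are thus typical except with probability $4Ne^{-9k}<0.01$. When they are, the run on the perturbed instance is identical.

By Lemma 4, $\|\nabla F(\hat x)\|\le\|p\|/10$ forces $\langle\hat x,u\rangle<0$. In the unperturbed run this has probability at most $1/2$. So for some $(u,\theta)$, the algorithm reaches accuracy $\|p\|/10$ with probability at most $0.51$. This proves Theorem 2.

**Corollary 1.** The lower bound is Theorem 2 with $k=\log N$. For the upper bound, apply Theorem 1(a) with $k=\frac18\log N$ and $\varepsilon=N^{-1/20}$, and use (3). The cost is at most $CN^{19/20}\log^2N$, which is at most $N$ once $N$ exceeds a constant. For smaller $N$, run Algorithm 1 with $\varepsilon=1$. It makes no queries and has accuracy $C$. ∎

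### C.3 Proof of Theorem 3

We take $c_q\le1$, so $N\le d_2^2$. We may assume that $E^{\rm lin}>0$ and that the algorithm makes exactly $N$ queries. Let $\rho_q\ge2q$ be a large constant, fixed in Step 3.

If $d_2\le\rho_qd_1$, apply Theorem 2 with $k=2\ell$. Then $D_1\ge\sqrt{d_2/(2\rho_q\ell)}$, and the term $[a_1]$ alone gives the claim.

So assume $d_2>\rho_qd_1$. Put $n=\lfloor(d_2-1)/q\rfloor$, so that $n\ge d_2/(2q)\ge d_1$. Define

$$r_f=\big[(\delta_f\sqrt{d_2}/\ell)^{1/2}\big],\qquad r_g=\big[(\delta_g\sqrt{d_2}/\ell)^{1/3}\big],\qquad r=\max\{r_f,r_g\}.$$

Since $d_1\le d_2$, we have $r\ge E^{\rm lin}/(4\sqrt\ell)$. It suffices to show $\varepsilon^*(N)\ge c_qr$.

**Step 1: the instance.** Split $y$ into $s$, blocks $v_1,\dots,v_q\in\mathbb R^n$, and any remaining coordinates. Put $v_0=x$. Let $A_1\in\mathbb R^{n\times d_1}$ and $A_2,\dots,A_q\in\mathbb R^{n\times n}$ have independent $\mathcal N(0,1/n)$ entries. Independently, let $u\sim\mathcal N(0,I_{d_1}/d_1)$. Set

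$$M=A_q\cdots A_1,\qquad\theta=Mu,\qquad Q=-\lambda\sum_{i=1}^q\langle v_i,A_iv_{i-1}\rangle,$$

where $\lambda=\lambda(q)>0$ is chosen last. Use (5) with

$$(\varphi_f,\varphi_g)=\begin{cases}\big(\lambda r\chi_r\langle\theta,v_q\rangle,\ Q\big)&\text{if }r=r_f,\\ \big(0,\ Q-\lambda r\chi_r\,s\langle\theta,v_q\rangle\big)&\text{otherwise.}\end{cases}\tag{8}$$

**Step 2: an ideal run.** Fix the algorithm's coins; all estimates below are uniform in them. Let $\tau>0$ be specified in Step 3, and start with the subspace $V_0=\{0\}$ of $\mathbb R^{d_1}$. At query $t$, with blocks $v_i^t$, do the following.

1. Reveal the $q$ numbers $\langle v_i^t,A_iv_{i-1}^t\rangle$. Let $A_{i,t}$ be the Frobenius projection of $A_i$ onto $\operatorname{span}\{v_i^j(v_{i-1}^j)^\top:j\le t\}$. Put $M_t=A_{q,t}\cdots A_{1,t}$.
2. Let $\omega_t=v_q^t/\|v_q^t\|$, or $0$ if $v_q^t=0$, and put $m_t=M_t^\top\omega_t$. If $\operatorname{dist}(m_t,V_{t-1})>\tau$, set $V_t=V_{t-1}+\mathbb Rm_t$ and reveal $\langle m_t,u\rangle$. Otherwise set $V_t=V_{t-1}$.
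3. Let $\Pi_t$ project onto $V_t$. Answer by the formulas (5) and (8), with $\theta$ replaced by $\theta_t=M_t\Pi_tu$.

Let $\mathcal F_t$ be generated by the numbers revealed through query $t$. The answer to query $t$ is $\mathcal F_t$-measurable. So each revealed number is a linear measurement of just one of $A_1,\dots,A_q,u$, chosen from earlier revealed numbers.

Apply Lemma 6(d) to $(\sqrt nA_1,\dots,\sqrt nA_q,\sqrt{d_1}u)$. Given $\mathcal F_t$, the objects $A_1,\dots,A_q,u$ are independent and Gaussian. The matrix $A_i$ has mean $A_{i,t}$ and covariance at most $I/n$. The vector $u$ has mean $\Pi_tu$ and covariance $(I-\Pi_t)/d_1$.

**Step 3: a good event.** Put $\Gamma=300q$. We claim that, for a suitable $\kappa=\kappa(q)\ge1$, the following hold together with probability at least $0.94$.

- (i) For all $i$ and $t$, $\|A_i\|\le\Gamma$, $\|A_{i,t}\|\le\Gamma$ and $\|A_{i,N}\|_F^2\le\Gamma N/n$.
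- (ii) $\|M^\top M-I\|\le1/40$.
- (iii) $1/200\le\|u\|\le10$.
- (iv) The squares of the first $\lfloor10^{-8}d_1\rfloor$ revealed Gram–Schmidt coordinates of $u$, or of all of them if there are fewer, sum to at most $10^{-6}$.
- (v) For every $t\le N$, every $t'\in\{t,N\}$, and every $\upsilon$ equal to $u$ or to a standard basis vector of $\mathbb R^{d_1}$,
$$|\omega_t^\top(M-M_{t'})\upsilon|\le\kappa\|\upsilon\|\sqrt{\ell/n},\qquad|\langle m_t,u-\Pi_tu\rangle|\le\kappa\tau\sqrt{\ell/d_1}.$$

For (i), the sequence $A_{i,1},\dots,A_{i,N},A_i$ is a martingale, and $\mathbb E\|A_i\|\le2$. Lemma 6(d) also gives $\mathbb E\|A_{i,N}\|_F^2\le N/n$. The Doob and Markov inequalities bound the failure probability by $3q/\Gamma=0.01$.

For (ii), condition on $A_1,\dots,A_{i-1}$ and restrict $A_i$ to the range of $A_{i-1}\cdots A_1$. Apply Lemma 6(c) with $t=\sqrt{2\log(200q)}$. Since $n\ge\rho_qd_1/(2q)$, a large $\rho_q$ makes all $q$ restrictions close enough to isometries, except with probability $0.01$.

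For (iii), Markov's inequality gives $\Pr(\|u\|>10)\le0.01$. It also gives

$$\Pr(\|u\|\le a)\le\sqrt e\;\mathbb E\,e^{-\|u\|^2/(2a^2)}=\sqrt e\,\Big(1+\frac1{d_1a^2}\Big)^{-d_1/2}\le\sqrt e\,a,$$

which is below $0.01$ at $a=1/200$.

For (iv), the sum has expectation at most $10^{-8}$ by Lemma 6(d). So it fails with probability at most $0.01$.

For (v), expand

$$\omega_t^\top(M-M_{t'})\upsilon=\sum_{i=1}^q\big(\omega_t^\top A_{q,t'}\cdots A_{i+1,t'}\big)\,(A_i-A_{i,t'})\,\big(A_{i-1}\cdots A_1\upsilon\big).$$

Given $\mathcal F_{t'}$, $u$ and $A_1,\dots,A_{i-1}$, the $i$-th term is a centered Gaussian. Its standard deviation is at most $n^{-1/2}$ times the product of the norms of the two outer factors. On (i), that product is at most $\Gamma^{q-1}\|\upsilon\|$. Likewise, given $\mathcal F_t$, the variable $\langle m_t,u-\Pi_tu\rangle$ is a centered Gaussian with variance $\operatorname{dist}(m_t,V_t)^2/d_1\le\tau^2/d_1$.

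There are at most $5qd_2^3$ such variables. Except with probability $0.01$, each is at most $C_q\sqrt\ell$ times its conditional standard deviation in absolute value. Intersecting this event with (i) gives (v) and proves the claim.

The constant $\kappa$ does not depend on $\tau$ or $\lambda$. We now set

$$\eta=\kappa\sqrt{d_1\ell/n},\qquad\tau=6\eta.$$

Steps 4–6 take place on the good event.

**Step 4: little of $u$ is revealed.** Let $j_0=\lfloor\gamma d_1/\ell\rfloor$, where $\gamma=\gamma(q)>0$ is chosen below. Take $c_q\le\gamma/(2q\Gamma)$. By (i) and the bound on $N$,

$$\sigma_{j_0+1}(A_{i,N})^2\le\frac{\Gamma N}{n(j_0+1)}\le\frac{2q\Gamma c_q}{\gamma}\Big(\frac{d_1}{d_2}\Big)^{1/q}\le\Big(\frac{d_1}{d_2}\Big)^{1/q}.$$

Repeated use of $\sigma_{i+j+1}(AB)\le\sigma_{i+1}(A)\sigma_{j+1}(B)$ gives

$$\sigma_{qj_0+1}(M_N)\le\sqrt{d_1/d_2}\le\eta.$$

So there is a subspace $W$ of dimension at most $qj_0$ that lies within $\eta$ of $M_N^\top\omega$ for every $\|\omega\|\le1$.

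Applying (v) to the basis vectors gives $\|(M-M_{t'})^\top\omega_t\|\le\eta$ for $t'\in\{t,N\}$. Hence $\|m_t-M_N^\top\omega_t\|\le2\eta$, and every $m_t$ is within $3\eta$ of $W$. Also $\|m_t\|\le\Gamma^q$.

Apply Lemma 7, with $3\eta$ in place of $\eta$, to those $m_t$ that enlarged the subspace. Since $3\eta\ge d_2^{-1/2}$,

$$\dim V_N\le2qj_0\log_2(\Gamma^q\sqrt{d_2})\le C_q\gamma d_1.$$

Here $C_q$ does not depend on $\gamma$, so we can choose $\gamma$ with $C_q\gamma\le10^{-8}$. Then (iii) and (iv) give

$$\|\Pi_Nu\|\le10^{-3}\le\|u\|/5.\tag{9}$$

**Step 5: the answers are admissible.** By (iii) and (v),

$$|\langle\theta-\theta_t,\omega_t\rangle|\le|\omega_t^\top(M-M_t)u|+|\langle m_t,u-\Pi_tu\rangle|\le10\kappa\sqrt{\frac\ell n}+\frac{6\kappa^2\ell}{\sqrt n}\le\frac{C_q\ell}{\sqrt{d_2}}.$$

On the support of $\chi_r$ we have $|s|,\|v_q\|\le r$. In the first case of (8), the answers for $g$ are exact, and those for $f$ have error at most $C_q\lambda r^2\ell/\sqrt{d_2}\le C_q\lambda\delta_f$. In the second case, the answers for $f$ are exact, and those for $g$ have error at most $C_q\lambda r^3\ell/\sqrt{d_2}\le C_q\lambda\delta_g$. Choose $\lambda\le1/C_q$.

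The actual oracle computes the ideal answer from the queries it has received. It then projects that answer onto the interval of admissible values. This oracle is always admissible, and on the good event the actual and ideal runs coincide.

**Step 6: a stationary point reveals $u$.** By (i)–(iii), $\|A_i\|\le\Gamma$ and $\|\theta\|\le11$. So Lemma 4 applies when $\lambda$ is small. Near the origin,

$$g=\tfrac12y^\top(I-\lambda B)y-\lambda\langle v_1,A_1x\rangle.$$

Here $B$ is symmetric with $\|B\|\le C_q$. Its only nonzero blocks join neighbors in the list $v_1,\dots,v_q,s$, and its $(v_i,v_{i-1})$ block is $A_i$.

Expand $(I-\lambda B)^{-1}$ in powers of $\lambda$. The $(v_q,v_1)$ block of $B^j$ vanishes for $j<q-1$ and equals $A_q\cdots A_2$ for $j=q-1$. Therefore, near the origin,

$$v_q^*(x)=\lambda^q(M+\Delta)x,\qquad\|\Delta\|\le C_q\lambda.$$

In the first case of (8), $s^*(x)=0$. In the second, $s^*(x)=\lambda r\langle\theta,v_q^*(x)\rangle$ near the origin. In both cases $F(x)=\sqrt{1+\|x\|^2}+\lambda r\langle\theta,v_q^*(x)\rangle$ there, so

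$$p=\lambda^{q+1}r\,(M+\Delta)^\top Mu.$$

For small $\lambda$, (ii) gives $\|p/(\lambda^{q+1}r)-u\|\le\|u\|/20$. In particular, $\|p\|/10\ge\lambda^{q+1}r/4000$.

Let $\hat x$ be the output of the ideal run. Put $\hat u=-\hat x/(\lambda^{q+1}r)$ and $u^\perp=u-\Pi_Nu$. If $\|\nabla F(\hat x)\|\le\|p\|/10$, Lemma 4 yields

$$\|\hat u-u\|\le\Big(\frac14\cdot\frac{21}{20}+\frac1{20}\Big)\|u\|<\frac{\|u\|}3.$$

By (9), $\|u^\perp\|\ge\frac45\|u\|$. Hence

$$\langle\hat u,u^\perp\rangle\ge\|u^\perp\|^2-\tfrac13\|u\|\,\|u^\perp\|>0.$$

**Step 7: conclusion.** In the ideal run, $\hat u$ is $\mathcal F_N$-measurable and $u^\perp$ is a centered Gaussian given $\mathcal F_N$. So the unconditional probability that $\langle\hat u,u^\perp\rangle>0$ is at most $1/2$.

With probability at least $0.94-0.5=0.44$, therefore, the instance satisfies Assumptions 1–4 and the actual output has

$$\|\nabla F(\hat x)\|>\lambda^{q+1}r/4000.$$

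Averaging over the algorithm's coins gives a fixed admissible instance on which this happens with probability at least $0.44>1/4$. Hence $\varepsilon^*(N)\ge c_qr$. ∎
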